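# An LMI Test with Bounded Conservatism for Multivariable Digital Control under Uncertain Timing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear control loops in which every sensor and actuator acts somewhere in its own timing window, and each window contains the nominal instant. Gaukler, Roppenecker and Ulbrich gave a sufficient stability test for such loops, without a bound on its conservatism. We give a new decomposition of the transition matrix, a Linear Matrix Inequality (LMI) of polynomial size, and a converse theorem. If the loop is in fact exponentially stable with decay factor $\rho$, then the LMI proves stability for the windows scaled by $(1-\rho)/(1200\,\omega D^2)$. Here $\omega$ counts the distinct window sizes, and $D$ is an effective polynomial degree of the plant response within a window. The numbers of sensors, actuators and states do not otherwise enter. For a nilpotent plant matrix of index $\nu$ one may take $D=\nu$. For odd $\nu$ and $\omega=1$, no polynomial-time test improves the order $(1-\rho)/\nu^2$ unless P = NP. On an explicit family with $m$ sensors and $m$ actuators, the LMI certifies ±1 % jitter for every $m$, while the earlier test is limited to $O(m^{-3/2})$.

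**Keywords:** Sampled-Data Systems, Jitter, Linear Matrix Inequality, Joint Spectral Radius, Computational Complexity

## 1 Introduction

A real-time platform rarely reads all sensors and writes all actuators at one instant. Each operation instead falls into a window around its intended time. A stability test tells the platform designer how wide these windows may be, so any pessimism in the test becomes a needlessly strict scheduling requirement.

With many channels, the events of one period can occur in too many orders to enumerate. The test of [1] avoids enumeration by bounding the effect of each sensor, actuator and sensor-actuator pair separately. These bounds add up even when the effects do not, and a failed test says nothing about the loop.

In this paper we construct a test whose failure is informative. If it fails, the loop is unstable or decays slowly for windows that are wider by an explicit factor. We also prove that, for nilpotent plants of odd index with one window size, the order of this factor cannot be improved in polynomial time unless P = NP.

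## 2 Related Work

Methods for uncertain sampling are surveyed in [4], and input and output jitter in single loops is treated in [3]. The closest work is [1]; see also [2]. We adopt its model, its discretization, and its observation that only pairs of events interact. It shows that a nominally stable loop passes its test for *some* nonzero windows, but does not relate these to the windows that the loop really tolerates. Integral quadratic constraints give further sufficient conditions for asynchronous sampling and holding [5, 6].

Guarantees on conservatism are known in other settings. For general sets of $n\times n$ matrices, quadratic Lyapunov functions approximate the worst-case decay factor within $\sqrt n$ [7]. Sums of squares reduce this loss at a cost exponential in their degree [8]. The matrix cube theorem [9] has a dimension-free factor, but it concerns affine uncertainty and compares only with quadratic stability. Timing uncertainty is not affine, and we compare with actual stability.

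Our LMI is an instance of standard diagonal scaling. Using Grothendieck's inequality to obtain Hilbert space bounds from lattice bounds is a classical idea [10, 12], and we claim no novelty for that technique. Hardness of approximation is known for the joint spectral radius [13] and the real structured singular value [14]. Like the cut norm reduction in [15], ours starts from MAX-CUT.

Our contributions are a decomposition that is accurate in every norm, the resulting converse theorem, and the matching hardness result. We know of no earlier result of these kinds for this timing model.

## 3 Problem Statement

**System Model:** As in [1], the plant is $\dot x_p=A_px_p+B_pu$, $y=C_px_p$, with $m$ inputs and $p$ outputs. The controller has period $T$ and dynamics
$$x_{d,k+1}=A_dx_{d,k}+B_dy_{d,k},\qquad u_k=C_dx_{d,k}.$$
In period $k$, actuator $i$ switches to its new value at $kT+\alpha_i$, and sensor $j$ is read at $kT+\beta_j$. The timing vector $\Delta t=(\alpha,\beta)$ varies arbitrarily from period to period within a box $W$.

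Each factor of $W$ is a window $[-h^-,h^+]$ with $0\le h^\pm<T/2$. The lengths $h^\pm$ may differ between channels, and not all are zero. Let $H$ be the largest length and $\omega$ the number of distinct nonzero lengths.

The state $x=(x_p,x_d,y_d,u)\in\mathbb R^n$, taken midway between grid points, obeys $x_{k+1}=A(\Delta t_k)x_k$. We write $A_0:=A(0)$.

**Definition 3.1.** The loop is DGES$(\rho,C)$ on $W$ if $0<\rho<1$ and $|x_k|\le C\rho^k|x_0|$ for all initial states and all timing sequences in $W$. The infimum of all $\rho>0$ for which such a bound holds with some $C$ is denoted $\rho(W)$.

By [1, Theorem 5.1], $\rho(W)<1$ is equivalent to uniform exponential stability in continuous time.

**Goal:** We seek a sufficient test of polynomial size that provably succeeds on $\theta W$, for an explicit $\theta$, whenever the loop is DGES$(\rho,C)$ on $W$.

## 4 Preliminaries and Notation

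We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, $\circ$ for the entrywise product, and $t_+:=\max(t,0)$. The letters $\sigma,\tau$ denote diagonal matrices with entries $\pm1$. The vector of Euclidean row norms of a matrix $Y$ is $[Y]$.

A matrix $S$ is a *multiplier* if $S_{ji}=\langle p_j,q_i\rangle$ for vectors $p_j,q_i$ in the unit ball of a real Hilbert space.

Let $\nu$ be the degree of the minimal polynomial of $A_p$, and $\Lambda$ its spectral radius. Define
$$\Gamma(t):=\int_0^te^{A_ps}\,ds,\qquad G_a(h):=e^{2\Lambda h}\frac{(hA_p)^a}{a!}\quad(0\le a<\nu),$$
and the constant matrices
$$\begin{aligned}
Vx&:=C_dx_d-u,& L\eta&:=(0,B_d\eta,\eta,0),\\
F_-x&:=e^{A_pT/2}(A_px_p+B_pu),& F_+&:=F_-+B_pV,\\
E_+\xi&:=(e^{A_pT/2}\xi,0,0,0),& E_-&:=E_++LC_p.
\end{aligned}$$
The columns of $B_p,L$ are $b_i,l_j$, and the rows of $C_p,V$ are $c_j,v_i$. Index sets select the corresponding submatrices $B_I,L_J,C_J,V_I$. Finally,
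$$g:=H\max\big\{\|E_\pm\|_2\|B_p\|_2\|V\|_2,\ \|L\|_2\|C_p\|_2\|F_\pm\|_2,\ \|L\|_2\|C_p\|_2\|B_p\|_2\|V\|_2\big\}.$$

We use three published results.

**Theorem 4.1 (Grothendieck–Krivine [10, Theorem 1.f.14], [11]).** Let $\|\cdot\|'$ and $\|\cdot\|''$ be norms on real coordinate spaces that are invariant under sign changes of the coordinates. If $\|Zy\|''\le c\|y\|'$ for all $y$, then $\|[ZY]\|''\le K_Gc\,\|[Y]\|'$ for every matrix $Y$. Here $K_G<1.783$.

**Theorem 4.2 (Markov brothers [17]).** A real polynomial $q$ of degree at most $k$ satisfies $\max|q^{(a)}|\le(2/h)^aT_k^{(a)}(1)\max|q|$ on any interval of length $h$. Here $T_k$ is the Chebyshev polynomial, and $T_k^{(a)}(1)\le k^{2a}$.

**Theorem 4.3 (Håstad [16]).** Given a graph with nonnegative integer weights and a number $c_*>0$, it is NP-hard to distinguish a maximum cut of at least $c_*$ from one of at most $0.95c_*$.

## 5 Approach

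This section states the results. The longer proofs follow in Sections 6 to 10.

**Difficulty:** An actuator affects a sensor within the same period only if it acts first. The $mp$ interaction terms are therefore not smooth in the timing. They are also governed by only $m+p$ variables, and Section 10 shows that bounding them separately can cost a factor of order $m^{3/2}$. We keep them together as matrices.

**Decomposition (Section 6):** A *late group* of length $h>0$ is the set of all actuators, or of all sensors, with $h^+=h$. *Early groups* are defined likewise by $h^-=h$. The signs $+$ and $-$ stand for late and early.

For an actuator group $I$ of length $h$ and a sensor group $J$ of length $h'$, put $\ell:=\min(h,h')$. We form the following *blocks*, for $0\le a,a'<\nu$.

| Item | Left factor | Middle factor | Right factor |
|---|---|---|---|
| $I$ on side $\pm$ | $E_\pm G_a(h)B_I$ | $h\,\mathrm{Id}$ | $V_I$ |
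| $J$ on side $\pm$ | $L_J$ | $h'\,\mathrm{Id}$ | $C_JG_a(h')F_\pm$ |
| $I,J$ both late | $L_J$ | $\ell\,C_JG_a(h')B_I$ | $V_I$ |
| $I,J$ both early | $L_J$ | $\ell\,C_JG_a(h)B_I$ | $V_I$ |
| $I$ early, $J$ late | $L_J$ | $hh'\,C_JG_a(h')A_pG_{a'}(h)B_I$ | $V_I$ |

Let $\mathbf L$ be the block row of all left factors, $\mathbf M$ the block diagonal matrix of all middle factors, and $\mathbf V$ the block column of all right factors.

**Theorem 5.1 (Decomposition).** For every $\Delta t\in W$ there is a multiplier $S$ with
$$A(\Delta t)=A_0+\mathbf L(\mathbf M\circ S)\mathbf V.$$

*Proof.* See Section 6.

**Stability Test (Section 8):** For fixed $r>0$, consider the following LMI in $P\succ0$ and diagonal $Q,R\succ0$:
$$\begin{bmatrix}A_0&\mathbf L\end{bmatrix}^\top P\begin{bmatrix}A_0&\mathbf L\end{bmatrix}\prec\begin{bmatrix}r^2P-\mathbf V^\top Q\mathbf V&0\\0&R\end{bmatrix},\qquad \mathbf M^\top R\mathbf M\prec Q.\tag{1}$$
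Let $r(W)$ be the infimum of the $r$ for which (1) is feasible.

**Theorem 5.2 (Sufficiency).** We have $\rho(W)\le r(W)$. In particular, $r(W)<1$ proves stability on $W$.

*Proof.* See Section 8.

**Conservatism (Sections 7 and 8):** The plant enters the converse through one integer.

**Definition 5.1.** Given $C\ge1$ and $d>0$, a positive integer $D$ is *admissible for $(C,d)$* if at least one of the following holds:

- (i) $A_p^D=0$;
- (ii) $D\ge8\nu+70\Lambda H$;
- (iii) $D\ge5H\|A_p\|_2+\log_2(1+\omega Cg/d)$.

Every plant has an admissible $D$. Conditions (i) and (ii) do not involve $C$, $d$ or the controller, and they suit plants built from many similar units. Condition (iii) suits large plants with many distinct modes.

**Theorem 5.3 (Bounded Conservatism).** Let $\|\cdot\|$ be any norm on $\mathbb R^n$. Suppose that its operator norm satisfies $\|Z\|\le C\|Z\|_2$ for all $Z$, and $\|A(\Delta t)-A(\Delta t')\|\le d$ for all $\Delta t,\Delta t'\in W$. If $D$ is admissible for $(C,d)$, then
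$$r(\theta W)\le\|A_0\|+600\,\omega D^2\theta d\qquad\text{for }0<\theta\le\frac1{4D^2}.$$

*Proof.* See Section 8.

The LMI does not depend on the norm. We may therefore use a norm that exists but cannot be computed efficiently.

**Theorem 5.4 (Stability implies a certificate).**

(a) Let the loop be DGES$(\rho,C)$ on $W$, and let $D$ be admissible for $(C,2\rho)$. Then, for $0<\theta\le1/(4D^2)$,
$$\rho(\theta W)\le r(\theta W)\le(1+1200\,\omega D^2\theta)\,\rho.$$
In particular, $r(\theta W)<1$ whenever $0<\theta\le(1-\rho)/(1200\,\omega D^2)$.

(b) Let the norm bounding test [1, Theorem 5.5] succeed on $W$ with the matrix $P$. Let $\rho_n$ be the operator norm of $A_0$ for the norm $\sqrt{x^\top Px}$, and let $D$ be admissible for $(\sqrt{\operatorname{cond}P},\,2(1-\rho_n))$. Then $r(\theta W)<1$ whenever $0<\theta<1/(1200\,\omega D^2)$.

*Proof.* (a) Let $\|x_0\|$ be the supremum of $\rho^{-k}|x_k|$ over all $k\ge0$ and all timing sequences in $W$. This is a norm with $|x|\le\|x\|\le C|x|$, and $\|A(\Delta t)\|\le\rho$ on $W$. Apply Theorem 5.3 with $d=2\rho$. The last claim follows from $(2-\rho)\rho<1$.

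(b) The test of [1] and the triangle inequality give $\|A(\Delta t)-A_0\|\le1-\rho_n$ on $W$ in the norm defined by $P$. Apply Theorem 5.3 with $d=2(1-\rho_n)$. ∎

**Optimality (Section 9):** For nilpotent $A_p$ and $\omega=1$, part (a) certifies the fraction $(1-\rho)/(1200\nu^2)$ of the windows. Neither the factor $1-\rho$ nor the factor $\nu^{-2}$ can be improved in order.

**Theorem 5.5 (Hardness).** Fix an odd $\nu\ge1$ and a rational $\theta\in(0,\nu^{-2}]$. Consider nominally stable loops with rational data, $T=1$, $A_p$ nilpotent of index $\nu$, and every window equal to $\{0\}$ or $[-\frac14,\frac14]$. It is NP-hard to distinguish
$$\rho(W)\le1-10^{-5}\nu^2\theta\qquad\text{from}\qquad\rho(\theta W)>1.$$
Moreover, for every $\epsilon>0$ it is NP-hard to approximate the jitter margin $\sup\{\vartheta\in[0,1]:\rho(\vartheta W)<1\}$ within a factor $n^{1-\epsilon}$, even if $A_p=0$.

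*Proof.* See Section 9.

**Benefits (Section 10):** Theorem 5.4(b) limits how much the new test can lose against [1]. There is no such limit in the other direction.

**Theorem 5.6 (Separation).** For every power of two $m$ there is a loop with $p=m$, $T=1$, $\nu=\Lambda=1$ and all windows $[-h,h]$ that has the following properties. For $h=0.01$, $r(W)\le0.97$. For $h>4m^{-3/2}$, the test [1, Theorem 5.5] fails for every $P$.

*Proof.* See Section 10.

*Remark 5.1 (Complexity).* The matrix $\mathbf M$ has at most $5\omega\nu^2(m+p)$ rows and at most as many columns. For fixed $\omega$ and $\nu$, the number of scalar variables in $Q$ and $R$ is thus linear in $m+p$.

*Remark 5.2 (Many window sizes).* Round every nonzero length down to the form $H2^{-k}$. This gives a box $W_0\subseteq W\subseteq2W_0$ with $\omega\le2+\log_2(H/h_{\min})$, where $h_{\min}$ is the smallest nonzero length of $W$. A certificate for $\theta W_0$ covers $\frac\theta2W$. Unequal windows therefore cost only a logarithm of their spread.

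*Remark 5.3 (Repetition).* In the experiments of [1], the certificate is lost when a loop is duplicated block-diagonally. This cannot happen with (1), because repeating $P,Q,R$ gives a solution for the duplicated loop.

## 6 Decomposition

### 6.1 Transition Matrix

Define $K(\beta,\alpha):=\Gamma((\beta-\alpha)_+)-\Gamma(\beta_+)-\Gamma((-\alpha)_+)$. It vanishes if $\alpha=0$ or $\beta=0$. Using $\Gamma(s+t)=\Gamma(s)+e^{A_ps}\Gamma(t)$, we obtain
$$K(\beta,\alpha)=\begin{cases}
-\int_0^{\min(\alpha,\beta)}e^{A_p(\beta-s)}\,ds,&\alpha,\beta\ge0,\\
-\int_0^{\min(|\alpha|,|\beta|)}e^{A_p(|\alpha|-s)}\,ds,&\alpha,\beta\le0,\\
\Gamma(\beta)A_p\Gamma(-\alpha),&\alpha\le0\le\beta,\\
0,&\beta\le0\le\alpha.\end{cases}\tag{2}$$

The next lemma regroups the identity of [1, Theorem 5.2] so that each interaction term vanishes as soon as one of its two channels is punctual.

**Lemma 6.1.** With either sign allowed for a zero offset,
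$$A(\alpha,\beta)=A_0+\sum_iE_{\operatorname{sgn}\alpha_i}\Gamma(-\alpha_i)b_iv_i+\sum_jl_jc_j\Gamma(\beta_j)F_{\operatorname{sgn}\beta_j}+\sum_{i,j}l_jc_jK(\beta_j,\alpha_i)b_iv_i.\tag{3}$$

*Proof.* Measure time from the grid point, and let $x$ be the state at $-T/2$. Input $i$ jumps by $v_ix$ at time $\alpha_i$. By superposition,
$$x_p(t)=x_p^0+\Gamma(t)F_-x+\sum_i\Gamma((t-\alpha_i)_+)b_iv_ix,$$
where $x_p^0$ does not depend on the timing. The next state is $(x_p(T/2),A_dx_d,0,C_dx_d)+Ly$ with $y_j=c_jx_p(\beta_j)$. Since $\Gamma(T/2-\alpha_i)-\Gamma(T/2)=e^{A_pT/2}\Gamma(-\alpha_i)$,
$$A(\alpha,\beta)-A_0=\sum_iE_+\Gamma(-\alpha_i)b_iv_i+\sum_jl_jc_j\Big(\Gamma(\beta_j)F_-+\sum_i\Gamma((\beta_j-\alpha_i)_+)b_iv_i\Big).$$
Now substitute the definition of $K$. The terms $\Gamma((\beta_j)_+)$ turn $F_-$ into $F_+$ for late sensors. The terms $\Gamma((-\alpha_i)_+)$ turn $E_+$ into $E_-$ for early actuators. ∎

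### 6.2 Finite Expansion of the Exponential

**Lemma 6.2.** Write $e^{A_pt}=\sum_{a<\nu}\varphi_a(t)A_p^a$. The functions $\varphi_a$ are entire and real on $\mathbb R$, and $|\varphi_a(t)|\le e^{2\Lambda|t|}|t|^a/a!$ for all $t\in\mathbb C$.

*Proof.* The first claims follow because the real matrices $A_p^a$, $a<\nu$, are linearly independent.

The polynomial $\sum_a\varphi_a(t)z^a$ interpolates $e^{tz}$ at the roots $\lambda_1,\dots,\lambda_\nu$ of the minimal polynomial, counted with multiplicity. Its Newton form is $\sum_{k<\nu}\delta_k\prod_{s=1}^k(z-\lambda_s)$. The Hermite–Genocchi formula gives $|\delta_k|\le e^{\Lambda|t|}|t|^k/k!$. The coefficient of $z^a$ in the product has modulus at most $\binom ka\Lambda^{k-a}$. Summing over $k\ge a$ gives the bound. ∎

### 6.3 Proof of Theorem 5.1

By Lemma 6.2, for each length $h$ there are real functions $s_a,\bar s_a$, bounded by 1 in modulus, such that
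$$e^{A_pt}=\sum_as_a(t)G_a(h),\qquad\Gamma(t)=h\sum_a\bar s_a(t)G_a(h)\qquad(|t|\le h).$$
Sort the terms of (3) by the items of the table. Within a group, a channel whose offset lies on the opposite side is given offset 0 and contributes nothing. We exhibit a multiplier for each block, using in each case the functions for the length that appears in $G_a$.

- For a single group, only the diagonal of $S$ matters. Its entries are $\bar s_a(-\alpha_i)$ or $\bar s_a(\beta_j)$, and scalars $p_j,q_i\in[-1,1]$ realize them.
- For an early $I$ and a late $J$, formula (2) gives $S_{ji}=\bar s_a(\beta_j)\,\bar s_{a'}(-\alpha_i)$.
- For two late groups, $\min(\alpha_i,\beta_j)\le\ell$, so (2) gives
$$S_{ji}=\frac1\ell\int_0^\ell\big(-\mathbf 1_{s<\beta_j}\,s_a(\beta_j-s)\big)\,\mathbf 1_{s<\alpha_i}\,ds.$$
This is an inner product of two vectors in the unit ball of $L^2([0,\ell],ds/\ell)$.
- For two early groups, exchange the roles of $|\alpha_i|$ and $|\beta_j|$.

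Place all these vectors in one Hilbert space. The entries of $S$ between different blocks are irrelevant, since $\mathbf M$ is block diagonal. ∎

## 7 Joint Norm Bound for the Blocks

Throughout this section we assume the hypotheses of Theorem 5.3 and put $\kappa:=2D^2\theta\le\frac12$. Each case of Definition 5.1 implies $\Lambda H\le D/5$. Hence $e^{2\Lambda\theta H}\le1.2$.

### 7.1 From Increments to Coefficients

**Lemma 7.1.** Let $\Phi$ be a real linear functional on matrices of the size of $A_p$. Let $\hat A=\pm A_p$ and $0<\ell\le h\le H$. Suppose that
$$\Big|\int_s^t\Phi(e^{\hat Az})\,dz\Big|\le w\qquad\text{whenever }0\le s\le t\le h\text{ and }t-s\le\ell.$$
In case (iii) of Definition 5.1, suppose also that
$$\ell\,|\Phi(Z)|\le\frac{\omega Cg}d\,e^{H\|A_p\|_2}\,w\,\|Z\|_2\qquad\text{for all }Z.\tag{4}$$
Then $|\Phi(\theta\ell\,G_a(\theta h))|\le1.2\,\kappa^{a+1}w$ for $0\le a<\nu$.

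*Proof.* Write $\Phi(e^{\hat At})=\sum_{k\ge0}\gamma_k(t/h)^k$, where $\gamma_k=\Phi((h\hat A)^k)/k!$. Let $q$ be the part of degree less than $D$, and put
$$\varepsilon:=\ell\sum_{k\ge D}|\gamma_k|,\qquad\mu:=\ell\max_{[0,h]}|q|.$$
A primitive of $q$ has degree at most $D$. On every subinterval of $[0,h]$ of length $\ell$, it stays within $(w+\varepsilon)/2$ of a constant. Apply Theorem 4.2 first to this primitive on these subintervals, and then to $q$ on $[0,h]$. This gives
$$\mu\le D^2(w+\varepsilon),\qquad\ell|\gamma_a|\le\frac{2^aT_{D-1}^{(a)}(1)}{a!}\,\mu\quad(a<D).\tag{5}$$
We claim that $\varepsilon\le w$.

*Case (i).* Here $\varepsilon=0$.

*Case (ii).* By (5) and Taylor's formula, $\ell\sum_{a<D}|\gamma_a|\le T_{D-1}(3)\mu\le6^{D-1}\mu$. Lemma 6.2 and Cauchy's estimate on the circle $|t|=12h$ give
$$|\gamma_k|\le12^{-k}e^{24\Lambda H}\sum_{a<\nu}12^a|\gamma_a|.$$
Since $\nu\le D$, summing over $k\ge D$ yields
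$$\varepsilon\le\tfrac1{66}\,12^\nu e^{24\Lambda H}2^{-D}\mu\le\tfrac1{66}\,2^{-D/2}D^2(w+\varepsilon)\le\tfrac12(w+\varepsilon).$$
We used $2^{D/2}\ge16^\nu2^{35\Lambda H}\ge12^\nu e^{24\Lambda H}$ and $2^{-D/2}D^2\le5$.

*Case (iii).* We have $\sum_{k\ge D}z^k/k!\le2^{-D}e^{2z}$ for $z\ge0$. Together with (4) and $e^3<2^5$, this gives
$$\varepsilon\le\frac{\omega Cg}d\,2^{-D}e^{3H\|A_p\|_2}\,w\le w.$$

This proves the claim. By (5), $\ell|\gamma_a|\le(2D^2)^{a+1}w$ for $a<D$. For $a\ge D$ the same bound follows from $\ell|\gamma_a|\le\varepsilon$. Finally,
$$|\Phi(\theta\ell\,G_a(\theta h))|=e^{2\Lambda\theta h}\theta^{a+1}\ell|\gamma_a|\le1.2\,\kappa^{a+1}w.\qquad∎$$

### 7.2 Summation over All Channels

**Lemma 7.2.** The matrices $\mathbf L,\mathbf M,\mathbf V$ formed for $\theta W$ satisfy
$$\max_{\sigma,\tau}\|\mathbf L\sigma\mathbf M\tau\mathbf V\|\le176\,\omega D^2\theta d.$$

*Proof.* Let $\Psi$ be a linear functional on $n\times n$ matrices with $|\Psi(Z)|\le\|Z\|$. By duality, it suffices to bound the sum of $|\Psi|$ over all blocks, each with arbitrary signs inserted. The boxes $W$ and $\theta W$ have the same groups. Below, $h,h',\ell$ refer to $W$.

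*Step 1: weights.* To each group or pair of groups, associate the matrices
$$E_\pm\Gamma(-\alpha)B_I\tau V_I,\qquad L_J\sigma C_J\Gamma(\beta)F_\pm,\qquad\text{or}\qquad L_J\sigma C_JK(\beta,\alpha)B_I\tau V_I,$$
respectively. The signs are arbitrary, and the scalars $\alpha,\beta$ range over the half-windows of $I$ and $J$ in $W$. The *weight* $w$ of the item is $d/\omega$ plus the maximum of $|\Psi|$ over these matrices.

Consider all actuator groups on one side. They are disjoint, and there are at most $\omega$ of them. Choose a maximizing offset and maximizing signs in each, such that $\Psi$ is nonnegative. Let $\alpha^+$ carry the chosen offsets on the actuators with sign $+1$, and zero elsewhere. Define $\alpha^-$ likewise for the sign $-1$. By (3), the chosen matrices sum to $A(\alpha^+,0)-A(\alpha^-,0)$, which has norm at most $d$. These weights thus sum to at most $2d$. The same holds for sensors, so all single groups together have weight at most $8d$.

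Next, fix one of the three types of pairs. Choose any offsets and signs on the groups involved, and define $\alpha^\pm,\beta^\pm$ as above. By (3), the sum of the resulting matrices over *all* pairs of this type is
$$A(\alpha^+,\beta^+)-A(\alpha^+,\beta^-)-A(\alpha^-,\beta^+)+A(\alpha^-,\beta^-),\tag{6}$$
which has norm at most $2d$.

Number the groups as $I_t,J_t$ with $t\in\mathbb Z/\omega\mathbb Z$, allowing empty groups. For a fixed shift $s$, choose maximizers with nonnegative $\Psi$ for the pairs $(I_t,J_{t+s})$. Multiply the signs on both $I_t$ and $J_{t+s}$ by a common uniform random sign, independently for each $t$. Taking the expectation in (6) removes all other pairs. The maxima for this shift therefore sum to at most $2d$. Summing over the shifts, all pairs of one type have total weight at most $2\omega d+\omega^2\cdot d/\omega=3\omega d$.

*Step 2: blocks of one item.* Fix an item of weight $w$, one of its blocks, and the signs of that block.

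- *Single group.* Take $\Phi(Z)=\Psi(E_\pm ZB_I\sigma\tau V_I)$ or $\Phi(Z)=\Psi(L_J\sigma\tau C_JZF_\pm)$. The increments in Lemma 7.1 are at most $2w$ over the whole half-window. The block contributes at most $2.4\kappa^{a+1}w$.
- *Two late groups.* Take $\Phi(Z)=\Psi(L_J\sigma C_JZB_I\tau V_I)$. For $0\le s\le t\le h'$ with $t-s\le\ell$, formula (2) gives $\int_s^te^{A_pz}dz=-K(t,t-s)$. Both offsets are allowed, so the increments are at most $w$. The block contributes at most $1.2\kappa^{a+1}w$.
- *Two early groups.* The same bound follows from $\int_s^te^{A_pz}dz=-K(s-t,-t)$ on $[0,h]$.
- *Early $I$, late $J$.* First fix $\beta\in[0,h']$ and take $\Phi(Z)=\Psi(L_J\sigma C_J\Gamma(\beta)A_pZB_I\tau V_I)$. Its increments on $[0,h]$ are at most $2w$, so $|\Phi(\theta hG_{a'}(\theta h))|\le2.4\kappa^{a'+1}w$. As this holds for every $\beta$, the functional
$$\Phi'(Z)=\Psi\big(L_J\sigma C_JZA_p\,\theta hG_{a'}(\theta h)B_I\tau V_I\big)$$
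has increments at most $4.8\kappa^{a'+1}w$ on $[0,h']$. A second application of Lemma 7.1 bounds the block by $5.76\kappa^{a+a'+2}w$.

In case (iii) we must also check (4). In the first three cases, the interval length times $|\Phi(Z)|$ is at most $Cg\|Z\|_2$, which suffices because $w\ge d/\omega$. In the last case, $\Phi$ has the additional factor $\|\Gamma(\beta)A_p\|_2=\|e^{A_p\beta}-\mathrm{Id}\|_2\le e^{H\|A_p\|_2}$, which (4) allows. The functional $\Phi'$ has the additional factor
$$\|A_p\theta hG_{a'}(\theta h)\|_2\le1.2(\theta H\|A_p\|_2)^{a'+1}\le1.2\kappa^{a'+1},$$
which is covered by its increment bound $4.8\kappa^{a'+1}w$.

*Step 3: total.* We have $\sum_a\kappa^{a+1}\le2\kappa$ and $(2\kappa)^2\le2\kappa$. All blocks together therefore contribute at most
$$2\kappa\,\big(2.4\cdot8d+1.2\cdot6\omega d+5.76\cdot3\omega d\big)\le88\,\omega\kappa d=176\,\omega D^2\theta d.\qquad∎$$

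## 8 Analysis of the LMI

### 8.1 Proof of Theorem 5.2

Let (1) hold, and let $S_{ji}=\langle p_j,q_i\rangle$ be the multiplier from Theorem 5.1. Put $z=\mathbf Vx$ and $y=(\mathbf M\circ S)z$. Apply the second inequality of (1) to each coordinate of the vectors $z_iq_i$. This gives
$$y^\top Ry\le\sum_jR_{jj}\Big|\sum_i\mathbf M_{ji}z_iq_i\Big|^2\le\sum_iQ_{ii}z_i^2|q_i|^2\le z^\top Qz.$$
For $x^+=A(\Delta t)x=A_0x+\mathbf Ly$, the first inequality of (1) now yields
$$(x^+)^\top Px^+\le r^2x^\top Px-z^\top Qz+y^\top Ry\le r^2x^\top Px.\qquad∎$$

### 8.2 Proof of Theorem 5.3

Since $176K_G^2<600$, the theorem follows from Lemma 7.2 and the next lemma.

**Lemma 8.1.** For any norm on $\mathbb R^n$, let $\delta:=\max_{\sigma,\tau}\|\mathbf L\sigma\mathbf M\tau\mathbf V\|$. Then (1) is feasible for every $r>\|A_0\|+K_G^2\delta$.

*Proof.* Suppose that (1) is infeasible. As $P,Q,R$ vary, the differences between the left and right sides of (1) form a convex cone of matrix pairs. This cone misses the open cone of negative definite pairs. Hence there is a nonzero pair of positive semidefinite matrices whose inner product with every such difference is nonnegative.

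Factor this pair as $\binom XY\binom XY^\top$ and $ZZ^\top$. Comparing the coefficients of $P$, $Q$ and $R$ gives
$$(A_0X+\mathbf LY)(A_0X+\mathbf LY)^\top\succeq r^2XX^\top,\qquad[Z]\le[\mathbf VX],\qquad[Y]\le[\mathbf MZ],\tag{7}$$
where the last two inequalities are componentwise. The first relation implies $rX=(A_0X+\mathbf LY)U$ for some square matrix $U$ with $\|U\|_2\le1$. Since $r>\|A_0\|$, iteration gives
$$X=\sum_{k\ge0}r^{-k-1}A_0^k\,\mathbf LYU^{k+1}.\tag{8}$$

For $\epsilon>0$ define the norms
$$\|y\|':=\max_\sigma\|\mathbf L\sigma y\|+\epsilon|y|,\qquad\|z\|'':=\max_\tau\|\mathbf M\tau z\|'+\epsilon|z|.$$
They are invariant under sign changes, and hence monotone in the moduli of the coordinates. They satisfy
$$\|\mathbf Ly\|\le\|y\|',\qquad\|\mathbf Mz\|'\le\|z\|'',\qquad\|\mathbf Vx\|''\le\delta_\epsilon\|x\|,$$
where $\delta_\epsilon\to\delta$ as $\epsilon\to0$.

Apply Theorem 4.1 to $\mathbf M$ and to each $\mathbf VA_0^k\mathbf L$. With (7), (8) and $[YU^{k+1}]\le[Y]$, we obtain
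$$\|[Y]\|'\le K_G\|[Z]\|''\le K_G\|[\mathbf VX]\|''\le\frac{K_G^2\,\delta_\epsilon}{r-\|A_0\|}\,\|[Y]\|'.$$
For small $\epsilon$ the last fraction is less than 1, so $Y=0$. Then $X=0$ by (8), and $Z=0$ by (7). This contradicts the choice of a nonzero pair. ∎

## 9 Hardness

The proof of Theorem 5.5 builds a gain that stays in $[0,1]$ for all timings in $W$, but already reaches almost both ends of this interval for timings in $\theta W$.

### 9.1 An Attenuator Cell

Let
$$\psi(t):=\tfrac12\big(1-T_\nu(1-2t)\big)=\sin^2(\nu\arcsin\sqrt t),\qquad0\le t\le1.$$
This polynomial has values in $[0,1]$, and $\psi(0)=0$. Since $\nu$ is odd, $\psi(1-t)=1-\psi(t)$. From $\nu\arcsin(\sqrt\theta/2)\le\pi/4$ we get
$$\psi(\theta/4)\ge(\nu\sqrt\theta/\pi)^2\ge\nu^2\theta/10.\tag{9}$$

The plant of a cell is $\dot\xi=A_c\xi+u$, where $A_c$ is the $\nu\times\nu$ upper shift matrix. In this section $\Gamma$ refers to $A_c$. The $\nu$ actuators are punctual, and $\nu$ punctual sensors read $\xi(k)$. One further sensor reads $\eta_k=\xi_1(k+\beta_k)$, with $|\beta_k|\le\frac14$.

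The first component of $\Gamma(t)f$ is $\sum_{a=1}^\nu f_at^a/a!$. Choose the rational vector $f$ for which this equals $\psi(t)$, and put $\xi_*:=\Gamma(1)f$. The first component of $\xi_*$ is $\psi(1)=1$.

The cell has an input $z_k$, which is a linear function of the controller state, and an output register $z'_k$. The controller also stores $u_k$ and the last three inputs. It computes
$$\begin{aligned}u_{k+1}&=\Gamma(1)^{-1}\Big(z_k\xi_*-e^{A_c}\big(e^{A_c}\xi(k)+\Gamma(1)u_k\big)\Big),\\ z'_{k+1}&=\tfrac14\,(z_{k-1}-z_{k-2}+z_{k-3}-\eta_k).\end{aligned}$$
These updates have the form required in Section 3, with rational coefficients.

The first update enforces $\xi(k+2)=z_k\xi_*$. After a fixed number of initial steps, we therefore have
$$\xi_1(k+t)=z_{k-2}+\psi(t)(z_{k-1}-z_{k-2}),\qquad0\le t\le1.$$
With $\delta_k^\pm:=\psi((\pm\beta_k)_+)\in[0,1]$, the sample is
$$\eta_k=z_{k-2}+\delta_k^+(z_{k-1}-z_{k-2})+\delta_k^-(z_{k-3}-z_{k-2}).$$
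Let a tilde denote multiplication of a signal by $(-1)^k$. Then
$$\tilde z'_{k+1}=\tfrac14(1-\delta_k^+)(\tilde z_{k-1}+\tilde z_{k-2})+\tfrac14(1-\delta_k^-)(\tilde z_{k-2}+\tilde z_{k-3}).\tag{10}$$

A *chain* is a series connection of $N:=\lceil100/(\nu^2\theta)\rceil$ cells. Let $\pi_N$ be the $N$-fold convolution of the probability weights $\frac14,\frac12,\frac14$ on the delays $2,3,4$. By (10), a chain acts on the modulated signals as follows.

- For every timing sequence in $W$, its kernel $\mathcal K$ satisfies $0\le\mathcal K(k,k')\le\pi_N(k-k')$.
- If all its offsets are $0$, its static gain is $1$.
- If all its jittering sensors have offset $\theta/4$, its static gain is $\zeta:=(1-\psi(\theta/4)/2)^N$. By (9), $\zeta\le e^{-5}<0.01$.

### 9.2 Proof of Theorem 5.5

Take an instance of Theorem 4.3 with $q$ vertices, Laplacian $\mathcal L$ and maximum cut $\mathrm{MC}$. Since $\mathcal L\succeq0$, the Cauchy–Schwarz inequality and convexity give
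$$|v^\top\mathcal Lv'|\le\max_{e\in\{0,1\}^q}e^\top\mathcal Le=\mathrm{MC}\qquad\text{for }v,v'\in[0,1]^q.\tag{11}$$

We use two banks of $q$ chains. Every chain of the first bank receives the same scalar input $s_k$. The output vector of this bank is multiplied by $\mathcal L$ and fed into the second bank. The loop is closed by defining $s_k$ as $1.03/c_*$ times the sum of the outputs of the second bank.

The construction has $n=O(qN\nu)$ and takes polynomial time. Under nominal timing, all outputs of the first bank eventually agree and are annihilated by $\mathcal L$. The nominal loop is therefore stable.

After an initial phase whose length does not depend on the timing,
$$\tilde s_k=\frac{1.03}{c_*}\sum_{k',k''}\Big(\sum_{i,j}\mathcal K^{(2)}_j(k,k')\,\mathcal L_{ji}\,\mathcal K^{(1)}_i(k',k'')\Big)\tilde s_{k''},\tag{12}$$
where $\mathcal K^{(1)}_i$ and $\mathcal K^{(2)}_j$ are the kernels of the two banks.

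*Case $\mathrm{MC}\le0.95c_*$.* By (11), the inner sum in (12) has modulus at most $\pi_N(k-k')\pi_N(k'-k'')\,\mathrm{MC}$. Hence, for all timings in $W$,
$$|s_k|\le0.98\max_{1\le t\le8N}|s_{k-t}|.$$
After the initial phase, every state is a uniformly bounded linear combination of the last $O(N)$ values of $s$. Since $N\le101/(\nu^2\theta)$,
$$\rho(W)\le0.98^{1/(8N)}\le e^{-\nu^2\theta/40400}\le1-10^{-5}\nu^2\theta.$$

*Case $\mathrm{MC}\ge c_*$.* Fix a maximum cut. In both banks, use the constant offset $0$ for the chains on one side of the cut and $\theta/4$ for those on the other. This timing lies in $\theta W$. Equation (12) becomes a time-invariant recursion $\tilde s_k=\sum_{t=1}^{8N}a_t\tilde s_{k-t}$ with
$$\sum_ta_t=\frac{1.03}{c_*}(1-\zeta)^2\,\mathrm{MC}\ge1.03\cdot0.99^2>1.$$
By continuity, $\sum_ta_t\lambda^{-t}=1$ for some $\lambda>1$. Take $s_k=(-\lambda)^k$, and define the other registers by (10). In each cell, put $\xi(k)=z_{k-2}\xi_*$ and $u_k=\Gamma(1)^{-1}(\xi(k+1)-e^{A_c}\xi(k))$. This is a solution of the closed loop, so $\rho(\theta W)\ge\lambda>1$.

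This proves the first claim. For the second, take $\nu=1$ and $\theta=q^{-b}$ with a fixed positive integer $b$. The construction remains polynomial, with $n=O(q^{b+1})$. The jitter margin is $1$ in the first case and at most $q^{-b}$ in the second. If $b+1>1/\epsilon$, the gap $q^b$ exceeds $n^{1-\epsilon}$ for large $q$. ∎

## 10 Example

We prove Theorem 5.6. Let $\mathcal H$ be an $m\times m$ Hadamard matrix, and take
$$A_p=-\mathrm{Id},\qquad B_p=B_d=C_d=\mathrm{Id},\qquad C_p=\frac{\mathcal H}{4\sqrt m},\qquad A_d=0,\qquad T=1.$$

*New test.* Use the norm $\|x\|=\max\{|x_p|,2|x_d|,|y_d|,|u|\}$, and let $\|x\|\le1$. Under nominal timing, the next plant state is
$$e^{-1}x_p+(e^{-1/2}-e^{-1})u+(1-e^{-1/2})x_d,$$
which has norm less than $0.81$. The next $x_d$ and $y_d$ have norm at most $\frac14$, and the next $u$ has norm at most $\frac12$. Thus $\|A_0\|\le0.81$. Furthermore,
$$|Vx|\le\tfrac32,\quad|F_\pm x|\le\tfrac32,\quad\|L\eta\|=2|\eta|,\quad\|E_\pm\xi\|=e^{-1/2}|\xi|,\quad\|C_p\|_2=\tfrac14.$$

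There are seven blocks, and $G_0(h)=e^{2h}\mathrm{Id}$. With any signs inserted, the two actuator blocks have norm at most $0.91he^{2h}$ each. The two sensor blocks and the two same-side pairs have norm at most $0.75he^{2h}$ each. The mixed pair has norm at most $0.75h^2e^{4h}$. For $h=0.01$ the sum is less than $0.05$, and Lemma 8.1 gives
$$r(W)\le0.81+0.05K_G^2\le0.97.$$

*Test of [1].* That test requires a sum of operator norms to be less than 1 for all timings. For $\beta_j>\alpha_i$, the sum contains the terms $\|l_jc_j\Gamma(\beta_j-\alpha_i)b_iv_i\|$. As all $\alpha_i\to-h$ and all $\beta_j\to h$, these terms add up to
$$\frac{1-e^{-2h}}{4\sqrt m}\Big(\sum_j\|l_j\|\Big)\Big(\sum_i\|v_i\|_*\Big),$$
where $\|\cdot\|_*$ is the dual norm. Since $v_il_i=1$, we have $\|l_i\|\|v_i\|_*\ge1$ in every norm. By the Cauchy–Schwarz inequality, the product of the two sums is at least $m^2$. As $1-e^{-2h}\ge h$ for $h\le\frac12$, the total is at least $hm^{3/2}/4$. It exceeds 1 if $h>4m^{-3/2}$. ∎

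## 11 Conclusion

For timing windows that contain the nominal instant, one LMI certifies an explicit fraction of any windows on which the loop is exponentially stable. The fraction depends on the decay factor, the effective degree of the plant and the number of window sizes, and not otherwise on the size of the loop. For nilpotent plants of odd index with one nonzero window size, no polynomial-time test achieves a better order unless P = NP.

The constants are large and have not been optimized, and we report no numerical experiments. The new test is not shown to dominate that of [1] on every instance, but only up to the factor in Theorem 5.4(b). We do not know whether the factor $\omega$ is necessary.
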